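# Exact minimaxity of the internal estimator and the cost of an unknown design density with α-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang and Hu (J. Inequal. Appl. 2016:142) studied the internal regression estimator for data with $s>2$ moments and mixing coefficients $O(j^{-\beta})$, $\beta>(2s-2)/(s-2)$. For independent data this estimator has two avoidable defects: it needs the design density $f$, and its variance contains the square of the regression function $m$. We show that under their dependence conditions no estimator avoids either defect.

Let $f$ be bounded away from zero and infinity on $[0,1]^d$. Let $m$ have bounded second derivatives, let $|m|\le\mu$, and let the conditional variance be at most $\sigma^2$. The loss is the supremum norm on an interior cube. For known continuous $f$ we find the exact asymptotic minimax constant, which is governed by $\sigma^2+\mu^2$. With a suitable signed kernel, a robust version of the internal estimator comes arbitrarily close to this constant. So does the internal estimator itself, if $s>2+d/2$ and $\beta$ exceeds an explicit bound.

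For unknown $f$ of Hölder smoothness $\rho$, the minimax rate is the larger of $(\ln n/n)^{2/(d+4)}$ and $n^{-\tau/(2\tau+d+d/\beta)}$, where $\tau=\max(2,\rho)$. Thus the known-density rate is attainable if and only if $\rho\ge 2+2/\beta$.

**MSC:** 62G08; 62C20; 62M10

**Keywords:** internal estimator; arithmetically α-mixing; minimax lower bound; exact constant; design density

## 1 Introduction

Kernel regression estimators differ mainly in how they correct for an uneven design. Consider the model
$$Y_i=m(X_i)+U_i,\qquad E(U_i\mid X_i)=0,\qquad 1\le i\le n,$$
where $X_i\in\mathbb R^d$ has density $f$. For a kernel $K$ and a bandwidth $h$, put $K_h=h^{-d}K(\cdot/h)$. The Nadaraya–Watson estimator divides a kernel average of the responses by an estimate of $f(x)$. The internal estimator makes the correction term by term:
$$\widehat m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{f(X_i)}.\tag{1.1}$$

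This construction goes back to Mack and Müller [2]. Jones *et al.* [3] compared it with other kernel estimators, and Linton and Jacho-Chávez [4] studied it with an estimated density. For independent data, the variance of (1.1) is proportional to $E(Y_1^2\mid X_1=x)$. The local linear estimator has a variance proportional to $\operatorname{Var}(Y_1\mid X_1=x)$ and does not need $f$; see Fan [5].

The optimal uniform rate is due to Stone [6], and the exact constant to Korostelev [7] and Donoho [8]. Bertin [9] and Gaïffas [10] obtained the constant for independent univariate random designs with Gaussian errors. It involves the error variance but not the size of $m$, and the estimator in [10] attains it without using $f$.

To describe dependent data, write $\mathcal F_a^b=\sigma((X_i,Y_i):a\le i\le b)$ and
$$\alpha(j)=\sup_k\ \sup_{E\in\mathcal F_1^k,\ F\in\mathcal F_{k+j}^\infty}|P(E\cap F)-P(E)P(F)|.$$

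**Definition 1.1** The data are arithmetically α-mixing with exponent $\beta$ if $\alpha(j)=O(j^{-\beta})$.

Shen and Xie [11] proved strong consistency of (1.1) for bounded, geometrically mixing data. Li *et al.* [1] adapted conditions of Hansen [12] to treat unbounded, arithmetically mixing data. More recently, Bertin *et al.* [13, 14] constructed adaptive estimators for weakly dependent data with known and with unknown density.

We ask whether, in the setting of [1], another estimator can remove the term $m^2$ from the variance or dispense with $f$. Both answers are negative, unless in the second case $f$ is markedly smoother than $m$. Section 2 states the results, Section 3 compares them with earlier work, and Section 4 contains the proofs.

Throughout, $S=[0,1]^d$, and $T\subset(0,1)^d$ is a closed cube with nonempty interior. We write $\|g\|_T=\sup_T|g|$ and $[g]_Q=\max_{i,j}\sup_Q|\partial_i\partial_jg|$, omitting $Q$ when $Q=\mathbb R^d$. Constants $C$ do not depend on $n$. The symbols $o$, $O$ and $O_P$, and the phrase "with probability tending to one", are uniform over the class of laws under discussion.

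## 2 Results and discussion

### 2.1 Some assumptions

Fix positive constants $A,b,\mu,\sigma$, an integer $j^*\ge1$, and numbers $0<f_-<1<f_+$ and $s>2$. Fix also
$$\beta>\beta_0:=\frac{2s-2}{s-2},\qquad B_0\ge f_+E|\mu+\sigma G|^s,\qquad B_1\ge f_+^2(\sigma^2+\mu^2),$$
where $G$ is standard normal.

**Assumption 2.1** The sequence $(X_i,Y_i)$ is second-order stationary, meaning that the joint law of two observations depends only on their lag. It satisfies $\alpha(j)\le Aj^{-\beta}$. The variable $X_1$ has a density $f$ on $S$ with $f_-\le f\le f_+$, and
$$E(|Y_1|^s\mid X_1=x)f(x)\le B_0.\tag{2.1}$$
For $j\ge j^*$, the pair $(X_1,X_{j+1})$ has a density $f_j$, and
$$E(|Y_1Y_{j+1}|\mid X_1=x,X_{j+1}=x')\,f_j(x,x')\le B_1.\tag{2.2}$$

**Assumption 2.2** We have $m\in C^2(S)$, $[m]_S\le b$, $|m|\le\mu$ and $\operatorname{Var}(Y_1\mid X_1=x)\le\sigma^2$.

Let $\mathcal P(f)$ be the class of laws that satisfy both assumptions and have design density $f$. Let $\mathcal D_0$ be the set of densities on $S$ with values in $[f_-,f_+]$. For $\rho>0$, let $\mathcal D_\rho$ consist of the members of $\mathcal D_0$ whose Hölder norm of order $\rho$ is at most a fixed $F>1$. This norm is the sum of the supremum norms of the derivatives of order at most $\lceil\rho\rceil-1$ and the Hölder constants, of exponent $\rho-\lceil\rho\rceil+1$, of the highest of them. Put $\mathcal P_\rho=\bigcup_{f\in\mathcal D_\rho}\mathcal P(f)$.

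**Remark 2.1** Assumption 2.1 is Assumption 2.1 of [1], specialized to bounded densities on a cube. The strict inequality $\beta>\beta_0$ is the one used in Theorems 2.2 and 2.3 there. The bound on $[m]_S$ also comes from [1]. We introduce $\mu$ and $\sigma$ to separate the signal from the noise. The lower bounds on $B_0$ and $B_1$ ensure that the class contains the usual independent Gaussian model.

### 2.2 Main results

Define the optimal recovery constant
$$\omega=\sup\{\psi(0):\psi\in C_c^2(\mathbb R^d),\ [\psi]\le1,\ \|\psi\|_2\le1\},$$
which depends only on $d$. For continuous $f\in\mathcal D_0$, put $f_*=\min_Tf$, $\theta=d/(d+4)$ and
$$V=\frac{j^*(\sigma^2+\mu^2)}{f_*},\qquad h_n=\Big(\frac{2\theta V\ln n}{b^2n}\Big)^{1/(d+4)},\qquad r_n=\omega bh_n^2.\tag{2.3}$$

We begin with a lower bound for all estimators, including those that use $f$.

**Theorem 2.1** *Let $f\in\mathcal D_0$ be continuous and let $0<\varepsilon<1$. Then*
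$$\inf_{\widetilde m}\sup_{P\in\mathcal P(f)}P\big(\|\widetilde m-m\|_T>(1-\varepsilon)r_n\big)\to1.$$
*The supremum may be restricted to strictly stationary $L$-dependent sequences, where $L$ does not depend on $n$.*

The internal estimator matches this bound.

**Theorem 2.2** *Let $f\in\mathcal D_0$ be continuous and let $\varepsilon>0$. There is an even, possibly signed kernel $K\in C_c^\infty(\mathbb R^d)$ with $\int K=1$ for which the following hold, with $h=h_n$.*

(i) *There is an estimator $\widetilde m$, obtained by robustly averaging internal estimators computed on blocks of the sample, such that*
$$\sup_{P\in\mathcal P(f)}P\big(\|\widetilde m-m\|_T>(1+\varepsilon)r_n\big)\to0.\tag{2.4}$$

(ii) *The estimator* (1.1) *itself satisfies* (2.4) *if*
$$s>2+\frac d2\qquad\text{and}\qquad\beta>\frac{2s(d+1)+d+4}{2s-d-4}.\tag{2.5}$$

The next statement shows that the term $\mu^2$ comes from the form of the weight in (2.2).

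**Proposition 2.1** *Let $f\in\mathcal D_0$ be continuous. Consider the laws in $\mathcal P(f)$ for which* (2.2) *also holds, with some fixed bound, for the weight $(1+|Y_1|)(1+|Y_{j+1}|)$. On this subclass, for each $\varepsilon>0$, some estimator satisfies* (2.4) *with $r_n$ replaced by*
$$\Big(\frac{\sigma^2}{\sigma^2+\mu^2}\Big)^{2/(d+4)}r_n.$$

Finally, we determine the rate when $f$ is unknown.

**Theorem 2.3** *Let $\rho\ge0$, $\tau=\max(2,\rho)$, $D=d(1+1/\beta)$ and*
$$\varphi_n=\max\big\{(\ln n/n)^{2/(d+4)},\ n^{-\tau/(2\tau+D)}\big\}.$$

(i) *For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde m}\sup_{P\in\mathcal P_\rho}P\big(\|\widetilde m-m\|_T>c\varphi_n\big)\ge\tfrac14.$$
*The lower bound $cn^{-\tau/(2\tau+D)}$ already holds at a single point, for strictly stationary data with $Y_i\in\{0,1\}$.*

(ii) *There is an estimator that does not use $f$ and satisfies $\|\widetilde m-m\|_T=O_P(\varphi_n)$ on $\mathcal P_\rho$.*

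(iii) *There is an estimator that uses $f$ and has error $O_P((\ln n/n)^{2/(d+4)})$ on all of $\mathcal P_0$.*

Since $\tau/(2\tau+D)\ge2/(d+4)$ is equivalent to $\tau\ge2+2/\beta$, we obtain a threshold that does not depend on the dimension.

**Corollary 2.1** *The rate $(\ln n/n)^{2/(d+4)}$ is attainable on $\mathcal P_\rho$ without knowledge of $f$ if and only if $\rho\ge2+2/\beta$. Otherwise every estimator that does not use $f$ loses a power of $n$.*

### 2.3 Discussion

Take $d=2$, $s=6$ and $\beta=3$. The minimax rate is $(\ln n/n)^{1/3}$ when $f$ is known. It is $n^{-3/10}$ when $f$ is unknown and $\rho\le2$, and the first rate returns exactly when $\rho\ge8/3$. The slower rate is a lower bound for the Nadaraya–Watson estimator, the local linear estimator and the internal estimator with estimated density, whatever their tuning.

Both lower bounds use one feature of (2.2): it does not restrict the design at times when the response is zero. The process may therefore have runs in which $X_i$ stays in a small region and $Y_i=0$. For example, $Y_i$ may indicate an event that cannot occur while a system is stalled.

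One can raise $m$ by increasing the nonzero responses, or by replacing some zero responses with nonzero ones. For independent data, the number of zeros reveals the second change. If the zeros come in runs of length $L$, their number carries only about $1/L$ of that information. The least detectable combination of the two changes then corresponds to the variance $\sigma^2+m^2$. If $f$ is unknown, one can also change $m$ by altering the frequency of the runs alone, and this slows the rate.

**Remark 2.2** The unmodified estimator (1.1) needs a moment restriction. Suppose that $s<s'<2+d/2$. Take independent data with $Y_i$ symmetric, independent of $X_i$, and scaled to lie in the class, with $P(|Y_i|>y)\asymp y^{-s'}$. At a suitable point of $T$, one response contributes an amount of order $n^{1/s'}/(nh_n^d)\gg r_n$ to (1.1). By symmetry, the other terms do not reduce this amount with probability at least $1/2$.

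Theorem 2.3 of [1] is stated without such a restriction, but its step (4.15) uses a pointwise bound as a uniform one. We therefore do not use that theorem. We do not claim that the bound on $\beta$ in (2.5) is sharp.

## 3 Conclusion

Under the dependence conditions of [1], with bounded continuous $f$ and under (2.5), neither the uniform rate nor the constant of a suitably tuned internal estimator can be improved. For $j^*=1$, the constant has the form found in [7–10], with $\sigma^2$ replaced by $\sigma^2+\mu^2$. The ratio of the two constants is $(1+\mu^2/\sigma^2)^{2/(d+4)}$, which can be arbitrarily large. Moreover, knowledge of $f$ changes the minimax exponent.

The quantity $D$ has appeared in upper bounds. For $d=1$, Johannes and Subba Rao [15, Proposition 3.1] bound the variance of a kernel density estimator by $C/(nh^{1+1/\beta})$ without assumptions on pair densities. Their regression results, like those of [14], do restrict the pair densities of the design. Theorem 2.3 gives matching bounds over all regression estimators and separates known from unknown $f$. In a different problem, Chen and Ma [16] found that unlabeled states can save a logarithmic factor in predicting a binary Markov chain.

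Our results are minimax statements. The least favorable laws vary with $n$, and the estimators use the constants that define the class.

## 4 Some lemmas and the proofs of the main results

The duality in Lemma 4.2 follows Donoho [8], and the prior on independent signs follows Korostelev [7]. Lemma 4.4 is a standard blocking argument; compare Rio [17, Chapter 6]. Lemma 4.5 applies Catoni's estimator [18] to blocks. Lemma 4.6 uses the median of means, which Lovas and Tukora [19] studied under α-mixing.

**Lemma 4.1** (Hall and Heyde [20, Theorem A.5 and Corollary A.2]) *Let $\xi$ and $\xi'$ be measurable with respect to σ-fields $\mathcal G$ and $\mathcal H$ with mixing coefficient $\alpha$. Then*
$$|\operatorname{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty,\qquad|\operatorname{Cov}(\xi,\xi')|\le8\alpha^{1-2/s}\|\xi\|_s\|\xi'\|_s.$$

Taking $\xi$ to be the sign of $E(\xi'\mid\mathcal G)-E\xi'$ gives $E|E(\xi'\mid\mathcal G)-E\xi'|\le4\alpha\|\xi'\|_\infty$.

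**Lemma 4.2** *We have $0<\omega<\infty$. For each $\varepsilon>0$ the following hold.*

(a) *There are $\psi^\circ\in C_c^2$ with $\int\psi^\circ=0$ and a density $\phi\in C_c^\infty$ such that $\psi=\psi^\circ*\phi$ satisfies $[\psi]\le1$, $\|\psi\|_2<1$ and $\psi(0)>(1-\varepsilon)\omega$.*

(b) *There are an even $K\in C_c^\infty$ with $\int K=1$, a centered cube $Q\supset\operatorname{supp}K$, and $\kappa\ge0$ such that $\kappa+\|K\|_2<(1+\varepsilon)\omega$ and*
$$\Big|\int Kg-g(0)\Big|\le\kappa[g]_Q\qquad\text{for all }g\in C^2(Q).$$

*Proof* For $a\ge1$, let $Q_a=[-a,a]^d$ and $N_a(g)=\max\{[g]_{Q_a},\|g\|_{L^2(Q_a)}\}$. Suppose that $N_a(g)\le1$. On each unit cube in $Q_a$, the function $g$ is within a constant of its first-order Taylor polynomial at any point of that cube. This polynomial therefore has bounded $L^2$ norm, and hence bounded coefficients. Thus $|g|+|\nabla g|\le C$ on $Q_a$, where $C$ depends only on $d$. This proves $\omega<\infty$, and clearly $\omega>0$.

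For (a), take a nearly optimal function and scale it so that both constraints are strict. Subtract its integral times a very widely spread smooth density, and call the result $\psi^\circ$. Then take $\phi$ with very small support.

For (b), multiply $g$ by a cutoff $\chi_0(\cdot/a)$, where $\chi_0\in C_c^\infty((-1,1)^d)$, $0\le\chi_0\le1$ and $\chi_0(0)=1$. The preceding bound gives
$$|g(0)|\le\omega(1+C/a)N_a(g).$$
Embed $C^2(Q_a)$ in $C(Q_a)^{d^2}\times L^2(Q_a)$ by $g\mapsto((\partial_i\partial_jg)_{i,j},g)$. The Hahn–Banach theorem yields $K_0\in L^2(Q_a)$ and $\kappa_0\ge0$ with
$$\Big|\int K_0g-g(0)\Big|\le\kappa_0[g]_{Q_a},\qquad\kappa_0+\|K_0\|_2\le\omega(1+C/a).$$

Apply this inequality to $g*\phi'$, where $g\in C^2(Q_{a+1})$ and $\phi'$ is a smooth even density supported in $[-\delta,\delta]^d$. It follows that $K_0*\phi'$ satisfies the inequality on $Q_{a+1}$ with constant $\kappa_0+C\delta^2$. So does its even part $K$, and $\|K\|_2\le\|K_0\|_2$. Take $a$ large and $\delta$ small. The choice $g=1$ gives $\int K=1$. □

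**Lemma 4.3** *Let Assumptions* 2.1 *and* 2.2 *hold. Let $u$ vanish outside a cube of side $O(h)$, with $|u|=O(h^{-d})$ and $h\le1$. Let $Y_i'=Y_i1\{|Y_i|\le y\}$, where $0<y\le\infty$. Then, for every interval $I$ of indices,*
$$\operatorname{Var}\Big(\sum_{i\in I}Y_i'u(X_i)\Big)\le|I|\Big\{j^*(\sigma^2+\mu^2)\int u^2f+Ch^{-d\beta_0/\beta}\Big\}.$$

*Proof* Put $Z_i=Y_i'u(X_i)$ and $J=h^{-d\beta_0/\beta}$. We have
$$EZ_1^2\le(\sigma^2+\mu^2)\int u^2f,\qquad E|Z_1|\le C,\qquad\|Z_1\|_s\le Ch^{-d(1-1/s)}.$$
For $j\ge j^*$, condition (2.2) and Lemma 4.1 give
$$|\operatorname{Cov}(Z_1,Z_{j+1})|\le C\min\{1,(J/j)^{\beta(1-2/s)}\}.$$
The exponent exceeds one, so these bounds sum to $O(J)$. Split $I$ into residue classes modulo $j^*$. The variance of the total is at most $j^*$ times the sum of the variances over the classes, which proves the lemma. □

**Lemma 4.4** *Let $\xi_1,\dots,\xi_k$ be functions of successive blocks of observations, separated by at least $g$ indices, with $|\xi_l|\le1$. Then, for $z>0$,*
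$$P\Big(\sum_l\xi_l\ge\sum_l(Ee^{\xi_l}-1)+z+1\Big)\le e^{-z}+4ek\alpha(g).$$

*Proof* Put $H_l=E(e^{\xi_l}\mid\xi_1,\dots,\xi_{l-1})$ and $M=\prod_l(e^{\xi_l}/H_l)$. Then $EM=1$, and $E|H_l-Ee^{\xi_l}|\le4e\alpha(g)$ by Lemma 4.1. Since $\ln H_l\le H_l-1$,
$$\sum_l\xi_l\le\ln M+\sum_l(Ee^{\xi_l}-1)+\sum_l|H_l-Ee^{\xi_l}|.$$
Apply Markov's inequality to $M$ and to the last sum. □

**Lemma 4.5** *Let Assumption* 2.1 *hold. Let $\mathcal Z$ be a family of at most $n^{\theta+o(1)}$ functions, and write $Z_i=Z(X_i,Y_i)$. Suppose that*
$$\operatorname{Var}\Big(\sum_{i\in I}Z_i\Big)\le(1+o(1))v_n|I|$$
*uniformly over $Z\in\mathcal Z$ and intervals $I$. For each $\theta'>\theta$ there are estimators $\widehat E(Z)$, depending only on $Z_1,\dots,Z_n$, $v_n$ and $\theta'$, such that with probability tending to one*
$$\max_{Z\in\mathcal Z}|\widehat E(Z)-EZ_1|\le a:=\sqrt{2\theta'v_n\ln n/n}.$$

*Proof* Take $k=\lceil\ln^2n\rceil$ blocks of length $\lfloor n/k\rfloor-g$, separated by $g=\lceil n/k^2\rceil$ indices. Their averages $\bar Z_l$ have variance at most $(1+o(1))kv_n/n$.

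Let $\chi$ be the odd function equal to $-\ln(1-y+y^2/2)$ on $[0,1]$ and to $\ln2$ on $[1,\infty)$. It is continuous and nondecreasing, and $e^{\chi(y)}\le1+y+y^2/2$ for all real $y$. With $\lambda=an/(kv_n)$, let $\widehat E(Z)$ be the smallest zero of
$$t\mapsto\sum_l\chi(\lambda(\bar Z_l-t)).$$

If $\widehat E(Z)>EZ_1+a$, then $\sum_l\xi_l\ge0$, where $\xi_l=\chi(\lambda(\bar Z_l-EZ_1-a))$. Since $a^2=o(kv_n/n)$,
$$\sum_l(Ee^{\xi_l}-1)\le-k\lambda a+(1+o(1))\frac{k^2\lambda^2v_n}{2n}=-(\theta'+o(1))\ln n.$$
By Lemma 4.4, this event has probability at most $n^{-\theta'+o(1)}+n^{-\beta+o(1)}$. The lower tail is treated in the same way. A union bound completes the proof, since $\beta>2>\theta$. □

**Lemma 4.6** *Let Assumption* 2.1 *hold. Partition $S$ into $O(n)$ cubes $Q$ of side $h$. Let $u_Q$ vanish outside $Q$, with $|u_Q|\le Ch^{-d}$. There are estimators $\widehat u_Q$, not using $f$, such that*
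$$\max_Q\Big|\widehat u_Q-\int u_Qf\Big|=O_P\big((nh^D)^{-1/2}\big).$$

*Proof* Fix an integer $r>\beta$. Take $2r-1$ blocks of length $\ell=\lfloor n/(4r)\rfloor$, separated by $\ell$ indices. Let $\widehat u_Q$ be the median of the block averages of $u_Q(X_i)$. By second-order stationarity, these averages have a common variance $v_Q$.

Choose any $k$ cubes and any signs, and put $u=\sum\pm u_Q$. Then $|u|\le Ch^{-d}$ and $P(u(X_1)\ne0)\le f_+kh^d$. Together with Lemma 4.1, this gives
$$\sum_{j\ge0}|\operatorname{Cov}(u(X_1),u(X_{j+1}))|\le Ch^{-2d}\Big(kh^d+\sum_{j\ge1}\min\{kh^d,j^{-\beta}\}\Big)\le Ck^{1-1/\beta}h^{-D}.$$
Averaging over the signs shows that any $k$ of the $v_Q$ sum to at most $Ck^{1-1/\beta}/(nh^D)$. The $k$th largest is therefore at most $Ck^{-1/\beta}/(nh^D)$, and so
$$\sum_Qv_Q^r\le C(nh^D)^{-r}.$$

If a median has error greater than $z$, then so do $r$ of its block averages. By Chebyshev's inequality and the definition of $\alpha$,
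$$P\Big(\max_Q\Big|\widehat u_Q-\int u_Qf\Big|>z\Big)\le4^r\sum_Q\big\{(v_Q/z^2)^r+r\alpha(\ell)\big\}\le C(nh^Dz^2)^{-r}+Cn^{1-\beta}.$$
This proves the lemma. □

Both lower bounds use the following construction. Fix an integer $L\ge j^*$ and take three independent i.i.d. sequences indexed by $\mathbb Z$:

- marks $W_t$, each of which is *idle*, *active* with a value $(x,y)$, or *silent* with a center $z$;
- displacements $\zeta_t\in\mathbb R^d$;
- background pairs $(X_t^0,Y_t^0)$, with law $\Lambda_0$.

Let $\Lambda_{\rm a}$ and $\Lambda_{\rm s}$ be the subprobability laws of the active values and of the silent centers. Let $q$ be the sum of their masses, so that a mark is idle with probability $1-q$.

An active mark at time $t$ starts an episode occupying the times $t,\dots,t+j^*-1$. A silent mark starts one occupying $t,\dots,t+L-1$. An episode ends early if another one starts. Set
$$(X_i,Y_i)=\begin{cases}(x,y)&\text{in an active episode with value }(x,y),\\(z+\zeta_i,0)&\text{in a silent episode with center }z,\\(X_i^0,Y_i^0)&\text{outside episodes.}\end{cases}$$
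Write $w_\ell=\sum_{k=0}^{\ell-1}(1-q)^k$.

**Lemma 4.7** *This sequence is strictly stationary and has the following properties.*

(a) *The law of $(X_1,Y_1)$ is*
$$w_{j^*}\Lambda_{\rm a}+w_L\big(\Lambda_{\rm s}*\operatorname{law}(\zeta_1)\big)\otimes\delta_0+(1-p)\Lambda_0,$$
*where $p$ is the total mass of the first two terms.*

(b) *We have $\alpha(j)\le qL$ for all $j\ge1$, and $\alpha(j)=0$ for $j\ge L$. In particular, $\alpha(j)\le Aj^{-\beta}$ if $qL^{\beta+1}\le A$.*

(c) *Suppose that $\zeta_1$ and the $x$-marginals of $\Lambda_{\rm a}$ and $\Lambda_0$ have densities. Let $\Gamma$ be the density of $\int|y|\,(j^*\Lambda_{\rm a}+\Lambda_0)(\cdot,dy)$. For $j\ge j^*$, the density $f_j$ exists and the left side of* (2.2) *is at most $\Gamma(x)\Gamma(x')$.*

*Proof* Time $i$ belongs to an episode begun at $i-k$ exactly when the mark at $i-k$ prescribes a length greater than $k$ and the next $k$ marks are idle. This gives (a).

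Observation $i$ is a fixed function of $W_{i-L+1},\dots,W_i$, $\zeta_i$ and $(X_i^0,Y_i^0)$. Hence the sequence is strictly stationary, and $\alpha(j)=0$ for $j\ge L$. Now replace all marks at times $t\le0$ by idle ones. The observations at positive times become independent of the original past, and they change with probability at most $qL$. This proves (b).

For (c), times $1$ and $j+1$ cannot lie in the same active episode. Given the types of all marks and the silent centers, $X_1$ and $X_{j+1}$ are therefore independent and have densities. So $f_j$ exists.

For a Borel set $E$, let $M_i(E)$ be the sum of $|y|1_E(x)$ over the background pair at time $i$ and the active values at times $i-j^*+1,\dots,i$. Then $|Y_i|1_E(X_i)\le M_i(E)$, and $M_i(E)$ has mean $\int_E\Gamma$. Since $M_1$ and $M_{j+1}$ are independent, the bound follows. □

### Proof of Theorem 2.1

*Step 1: choice of constants.* Take $\psi^\circ,\phi,\psi$ from Lemma 4.2(a), and put $\gamma=f_*\mu/(\sigma^2+\mu^2)$. Then
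$$\frac{\gamma^2}{f_*}+\frac{(f_*-\gamma\mu)^2}{\sigma^2f_*}=\frac{f_*}{\sigma^2+\mu^2}=\frac{j^*}V.\tag{4.1}$$

We choose, in this order:

1. $\mu_0<\mu$ and $\sigma_0<\sigma$, close to $\mu$ and $\sigma$;
2. a small $\eta\in(0,f_-/2)$;
3. a large integer $L\ge j^*$;
4. a small closed cube $R\subset T$ containing a point where $f=f_*$.

Let $R'$ be the cube concentric with $R$ and of half its side, and let $p=\int_Rf$. Since $w_\ell\ge1$ is continuous in $q$, there is $q\in(0,p]$ with
$$q=\frac{p-\eta|R'|}{w_{j^*}}+\frac{\eta|R'|}{w_L}.\tag{4.2}$$

As $R$ shrinks, $w_{j^*}\to j^*$, $w_L\to L$, and $f\to f_*$ uniformly on $R$. By (4.1) and $\|\psi\|_2<1$, the choices can be made so that
$$\mathcal I:=\frac{\|\psi\|_2^2}{w_{j^*}}\sup_R\Big\{\frac{\gamma^2}{f-\eta}+\frac{f^2(f-\eta-\gamma\mu_0)^2}{\sigma_0^2(f-\eta)^3}\Big\}+\frac{\gamma^2\|\psi^\circ\|_2^2}{\eta w_L}<\frac1V.\tag{4.3}$$
With $c_\eta=f_-/(f_--2\eta)$, we also arrange that
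$$\begin{gathered}c_\eta\mu_0<\mu,\qquad\sigma_0^2+\mu^2(c_\eta-1)\le\sigma^2,\\ pL^{\beta+1}\le A,\qquad(1-p)^{-2j^*}(\sigma_0^2+\mu^2)\le\sigma^2+\mu^2.\end{gathered}\tag{4.4}$$
None of these choices depends on $n$.

*Step 2: the hypotheses.* Let $h=h_n$. In a fixed cube in the interior of $R'$, place $N\asymp h^{-d}$ disjoint cubes $C_k$ with centers $x_k$. Their side is a fixed multiple of $h$, large enough that $C_k$ contains the supports of $\psi((\cdot-x_k)/h)$ and $\psi^\circ((\cdot-x_k)/h)$.

For $\iota\in\{-1,0,1\}^N$, put
$$g_\iota(x)=bh^2\sum_k\iota_k\psi\Big(\frac{x-x_k}h\Big),$$
and define $g_\iota^\circ$ in the same way from $\psi^\circ$. With $\phi_h=h^{-d}\phi(\cdot/h)$, we have $g_\iota^\circ*\phi_h=g_\iota$. Set
$$m_\iota=\mu_0+g_\iota,\qquad c_\iota=\eta1_{R'}-\gamma g_\iota^\circ,\qquad a_\iota=f1_R-c_\iota*\phi_h,\qquad\nu_\iota=\frac{m_\iota f}{a_\iota}\ \text{ on }R.$$
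For large $n$, we have $0\le c_\iota\le2\eta$, the function $c_\iota*\phi_h$ is supported in $R$, and $1\le f/a_\iota\le c_\eta$ on $R$. On each $C_k$ we have $a_\iota=f-\eta+\gamma g_\iota$.

Use the episode construction with
$$\Lambda_{\rm a}(dx,dy)=\frac{a_\iota(x)}{w_{j^*}}\,dx\ \mathcal N(\nu_\iota(x),\sigma_0^2)(dy),\qquad\Lambda_{\rm s}(dz)=\frac{c_\iota(z)}{w_L}\,dz.$$
By (4.2), their masses sum to $q$. Let $\zeta_1$ have density $\phi_h$, let $X_1^0$ have density $f1_{S\setminus R}/(1-p)$, and let $Y_1^0=\mu_0$.

By Lemma 4.7(a), the design density is exactly $f$ and the regression function is $m_\iota$. We have $[m_\iota]\le b$. For large $n$, both $m_\iota$ and $\nu_\iota$ lie in $[0,\mu]$. The conditional variance vanishes outside $R$. On $R$, by (4.4), it is
$$\frac{a_\iota}f(\sigma_0^2+\nu_\iota^2)-m_\iota^2\le\sigma_0^2+m_\iota^2\Big(\frac f{a_\iota}-1\Big)\le\sigma^2.$$
The conditional $s$th absolute moment is at most $E|\mu+\sigma G|^s$, so (2.1) holds. Since $w_{j^*}\ge j^*(1-p)^{j^*}$,
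$$\Gamma\le(1-p)^{-j^*}f_+(\sigma_0^2+\mu^2)^{1/2}.$$
Lemma 4.7(b), (c) and (4.4) now give the mixing bound and (2.2). Thus all these laws belong to $\mathcal P(f)$.

*Step 3: reduction to independent tests.* Let $\iota$ be uniform on $\{-1,1\}^N$. If $\|\widetilde m-m_\iota\|_T\le(1-\varepsilon)r_n$, then the sign of $\widetilde m(x_k)-\mu_0$ equals $\iota_k$ for every $k$. It suffices to show that the probability of recovering all the signs tends to zero.

We prove this for an observer who sees all the marks $W_{2-L},\dots,W_n$, the displacements and the background pairs. These determine the sample.

Say that a mark lies in $C_k$ if its coordinate $x$, or its center $z$, does. Because $\int\psi=\int\psi^\circ=0$, the probability $\pi_k\asymp h^d$ of this event does not depend on $\iota$. The conditional law of such a mark depends only on $\iota_k$. Denote it by $P_{k,\iota_k}$.

Condition on the displacements, the background pairs, the marks outside all the $C_k$, and the sets of times at which marks lie in each $C_k$. The joint law of these objects does not depend on $\iota$. What remains is a collection of independent samples, of sizes $n_k$, from the laws $P_{k,\iota_k}$. The largest conditional probability of recovering all the signs is therefore
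$$\prod_k(1-\delta_k),\qquad\delta_k=\frac12\int\min\big(dP_{k,1}^{\otimes n_k},dP_{k,-1}^{\otimes n_k}\big).\tag{4.5}$$
By the binomial Chernoff bound, with probability tending to one, $n_k\le(1+1/\ln n)n\pi_k$ for all $k$. We work on this event.

*Step 4: the error of each test.* On $C_k$,
$$\nu_\iota-\nu_0=\frac{f(f-\eta-\gamma\mu_0)}{(f-\eta)a_\iota}\,g_\iota.$$
For $\iota_k=\pm1$, the Kullback–Leibler divergence satisfies
$$\pi_k\operatorname{KL}(P_{k,0},P_{k,\iota_k})=\frac1{w_{j^*}}\int_{C_k}a_0\Big\{\ln\frac{a_0}{a_\iota}+\frac{(\nu_\iota-\nu_0)^2}{2\sigma_0^2}\Big\}+\frac1{w_L}\int_{C_k}\eta\ln\frac\eta{c_\iota}.$$
Expand the logarithms to second order. The linear terms integrate to zero. By (4.3) and (2.3), uniformly in $k$,
$$n\pi_k\operatorname{KL}(P_{k,0},P_{k,\pm1})\le(1+o(1))\frac{\mathcal I\,nb^2h^{d+4}}2=(1+o(1))\,\mathcal IV\theta\ln n.$$

Let $\mathcal L_\pm$ be the log-likelihood ratio of $P_{k,\pm1}^{\otimes n_k}$ to $P_{k,0}^{\otimes n_k}$, and let $E_0$ denote expectation under the latter law. Each summand of $\mathcal L_\pm$ has second moment $O(h^4)$. Hence the variance of $\mathcal L_\pm$ is $O(nh^{d+4})=O(\ln n)$. Jensen's inequality gives
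$$2\delta_k=E_0e^{\min(\mathcal L_+,\mathcal L_-)}\ge\exp\Big\{\min_\pm E_0\mathcal L_\pm-O(\sqrt{\ln n})\Big\}\ge n^{-\mathcal IV\theta-o(1)}.$$
Since $N=n^{\theta-o(1)}$ and $\mathcal IV<1$, we have $\sum_k\delta_k\to\infty$. The product in (4.5) tends to zero. □

### Proof of Theorem 2.2

Take $K$ and $\kappa$ from Lemma 4.2(b), and let $h=h_n$. Put $Z_i(x)=Y_iK_h(x-X_i)/f(X_i)$ and $v_n=V\|K\|_2^2h^{-d}$. For large $n$ and all $x\in T$,
$$|EZ_1(x)-m(x)|=\Big|\int K(u)m(x-hu)\,du-m(x)\Big|\le\kappa bh^2.\tag{4.6}$$
Lemma 4.3, the continuity of $f$ and (2.3) give
$$\operatorname{Var}\Big(\sum_{i\in I}Z_i(x)\Big)\le(1+o(1))v_n|I|,\qquad\sqrt{2\theta v_n\ln n/n}=\|K\|_2bh^2.\tag{4.7}$$

(i) Divide $T$ into equal cubes of side $\asymp h/\ln n$. There are $n^{\theta+o(1)}$ vertices. At each vertex $x$, let $\widetilde m(x)=\widehat E(Z(x))$ be the estimator of Lemma 4.5. Extend $\widetilde m$ to $T$ by multilinear interpolation.

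Interpolation takes convex combinations, and it reproduces $m$ up to $O(h^2/\ln^2n)$. Thus, with probability tending to one,
$$\|\widetilde m-m\|_T\le\big(\kappa+\|K\|_2\sqrt{\theta'/\theta}+o(1)\big)bh^2.$$
Choosing $\theta'$ close to $\theta$ proves (2.4).

(ii) Put $\lambda_0=2/(d+4)-1/s$. Condition (2.5) says that $\lambda_0>0$ and $(\beta+1)\lambda_0>1+\theta$. Choose $\eta>0$ such that
$$(\beta+1)(\lambda_0-2\eta)>1+\theta+\eta,\qquad\kappa+\|K\|_2\sqrt{1+2\eta/\theta}<(1+\varepsilon)\omega.\tag{4.8}$$
Let $\mathcal G\subset T$ be a grid of mesh $\asymp hn^{-\eta/(2d)}$, so that $|\mathcal G|\le n^{\theta+\eta}$ for large $n$. We first show that, with probability tending to one,
$$\max_{\mathcal G}|\widehat m_n-E\widehat m_n|\le(1+o(1))\|K\|_2\sqrt{1+2\eta/\theta}\;bh^2.\tag{4.9}$$

Truncate the responses at $y_n=n^{1/s}\ln n$. The probability that this changes any response is at most $B_0(\ln n)^{-s}$. It changes $E\widehat m_n$ by $O(y_n^{1-s})=o(h^2)$. By Lemma 4.3, (4.7) remains valid.

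Split the indices into alternating long and short blocks, of lengths $\ell=\lceil n^{\lambda_0-\eta}\rceil$ and $g=\lceil n^{\lambda_0-2\eta}\rceil$. The last block may be incomplete. Put
$$z=(\theta+2\eta)\ln n,\qquad\lambda=\sqrt{2z/(nv_n)}.$$
Fix $x\in\mathcal G$, and let $\Sigma_l$ be the centered sums of the truncated $Z_i(x)$ over the long blocks. Then
$$|\lambda\Sigma_l|\le Ch^2y_n\ell=n^{-\eta+o(1)}.$$
By (4.7), $\sum_l(Ee^{\pm\lambda\Sigma_l}-1)\le(1+o(1))z$. Lemma 4.4 gives
$$\Big|\sum_l\Sigma_l\Big|\le(2+o(1))z/\lambda=(1+o(1))\sqrt{2znv_n},$$
except with probability $O(e^{-z}+ng^{-\beta-1})$.

The short blocks have total length $O(n^{1-\eta})$. The same argument, with $\lambda n^{\eta/2}$ in place of $\lambda$, bounds their centered total by $O(n^{-\eta/2}z/\lambda)$, with the same exceptional probability. By (4.8), these probabilities sum over $\mathcal G$ to $o(1)$. This proves (4.9).

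The proof of (4.9) applies to every nonzero function in $C_c^\infty$, and in particular to the derivatives of $K$. For $x\in T$, let $x'$ be a nearest grid point. Expand $K((x-X_i)/h)$ about $(x'-X_i)/h$ to order $r-1$.

By (4.9) for the derivatives, the terms of positive order contribute $O_P(n^{-\eta/(2d)}h^2)$ to $\widehat m_n(x)-E\widehat m_n(x)$, uniformly in $x$. The remainder contributes at most
$$Cn^{-r\eta/(2d)}h^{-d}\Big(\frac1n\sum_i|Y_i|+E|Y_1|\Big),$$
which is $o_P(h^2)$ for a large fixed $r$. Now (2.4) follows from (4.6), (4.8) and (4.9). □

### Proof of Proposition 2.1

Repeat the proof of Theorem 2.2(i), with $V$ replaced by $j^*\sigma^2/f_*$ in the definitions of $h$ and $v_n$. For a vertex $x$ and $c\in(\ln n)^{-1}\mathbb Z$, put
$$Z_i(x,c)=c+\frac{(Y_i-c)K_h(x-X_i)}{f(X_i)}.$$
Its mean equals $EZ_1(x)$.

Consider the pairs $(x,c)$ with $|c-m(x)|\le1/\ln n$. There are at most three for each vertex. For these pairs, the responses $Y_i-c$ satisfy (2.1) and (2.2) with larger constants, by the additional assumption. Their conditional second moment is at most $\sigma^2+o(1)$ on the support of $K_h(x-\cdot)$. The proof of Lemma 4.3 therefore gives (4.7) with the new $v_n$, and Lemma 4.5 applies to all these pairs simultaneously.

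At each vertex, choose $c$ by rounding the estimator of Theorem 2.2(i) to the nearest point of $(\ln n)^{-1}\mathbb Z$. With probability tending to one, every chosen pair is of the above kind. Interpolating the values $\widehat E(Z(x,c))$ gives the required estimator. □

### Proof of Theorem 2.3

(i) The lower bound of order $(\ln n/n)^{2/(d+4)}$ follows from Theorem 2.1 with $f\equiv1$.

For the other term, let $h=n^{-1/(2\tau+D)}$ and let $x_0$ be the center of $T$. Fix a density $\phi\in C_c^\infty$ with $\phi(0)>0$, and put $\Phi=\phi_h(\cdot-x_0)$. Let $c_0=1/(2\|\phi\|_\infty)$, and choose $c_1>0$ with $2c_0c_1^\beta\le A$. For a small constant $c_2>0$, set
$$L=\lfloor c_1h^{-d/\beta}\rfloor,\qquad\delta=c_2h^{d+\tau},\qquad p_0=c_0h^d,\qquad1-p_1=(1-\delta)(1-p_0).$$
For $\iota=0,1$, define $q_\iota$ by $(1-q_\iota)^L=1-p_\iota$. Then
$$q_\iota\sim c_0h^d/L,\qquad q_1-q_0\sim\delta/L,\tag{4.10}$$
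and $q_\iota L^{\beta+1}\le A$ for large $n$.

Under hypothesis $\iota$, use the episode construction without active marks. A mark is silent with probability $q_\iota$, its center is always $x_0$, and $\zeta_1$ has density $\phi_h$.

The background law is the same under both hypotheses. Let $\mu_0=\min\{1/2,\mu,\sigma^2,B_0,\sqrt{B_1}/2\}$. The variable $X_1^0$ has density $(1-p_0\Phi)/(1-p_0)$ on $S$. Given $X_1^0=x$, the variable $Y_1^0$ is Bernoulli with mean $\mu_0/(1-p_0\Phi(x))$. These laws are well defined because $p_0\Phi\le1/2$.

By Lemma 4.7(a), the design densities and regression functions are
$$f^{(0)}=1,\quad m^{(0)}=\mu_0,\qquad f^{(1)}=1-\delta+\delta\Phi,\quad m^{(1)}=\frac{(1-\delta)\mu_0}{f^{(1)}}.$$
Here $\delta\Phi=c_2h^\tau\phi((\cdot-x_0)/h)$ and $\tau=\max(2,\rho)$. Hence $f^{(1)}\in\mathcal D_\rho$ and $[m^{(1)}]_S\le b$ when $c_2$ is small and $n$ is large.

The responses are binary, and both $m^{(\iota)}$ and $m^{(\iota)}f^{(\iota)}$ lie in $[0,\mu_0]$. This gives (2.1) and the rest of Assumption 2.2. Also, $\Gamma=\mu_0/(1-p_0)\le2\mu_0$. By Lemma 4.7(b) and (c), both laws belong to $\mathcal P_\rho$.

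Under both hypotheses, the sample is the same function of the marks and of auxiliary variables whose law does not depend on $\iota$. By (4.10) and $L=o(n)$, the Kullback–Leibler divergence between the laws of the sample is at most
$$(n+L)\frac{(q_1-q_0)^2}{q_0(1-q_0)}\sim\frac{c_2^2}{c_0c_1}\,nh^{2\tau+D}=\frac{c_2^2}{c_0c_1}.$$
For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. On the other hand,
$$m^{(0)}(x_0)-m^{(1)}(x_0)\sim\mu_0c_2\phi(0)h^\tau.$$
Under at least one hypothesis, any estimator therefore errs at $x_0$ by at least half this difference, with probability at least $1/4$. This proves (i).

(ii) Partition $S$ into equal cubes $Q$ with centers $x_Q$ and side $h$, where $h^2\asymp\varphi_n$. There are $O(n^\theta)$ cubes. Define
$$e_Q(x)=\binom1{(x-x_Q)/h}1_Q(x),\qquad H_Q=h^{-d}\int e_Qe_Q^\top f,\qquad t_Q=h^{-d}E\{Y_1e_Q(X_1)\}.$$
The eigenvalues of $H_Q$ lie in $[f_-/12,f_+]$, and $t_Q$ is bounded. On $Q$, the function $m$ is within $O(h^2)$ of an affine function, and weighted least squares reproduces affine functions. Hence
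$$\sup_Q|e_Q^\top H_Q^{-1}t_Q-m|=O(h^2).\tag{4.11}$$

Lemmas 4.3 and 4.5, with $v_n=Ch^{-d}$, give estimators $\widehat t_Q$ that do not use $f$ and satisfy
$$\max_Q|\widehat t_Q-t_Q|=O_P\Big(\sqrt{\frac{\ln n}{nh^d}}\Big)=O_P(\varphi_n).\tag{4.12}$$
It remains to estimate the matrices $H_Q$ with uniform error $O_P(\varphi_n)$.

If $\rho\le2$, apply Lemma 4.6 to their entries. The error is $O_P((nh^D)^{-1/2})$. This is $O_P(\varphi_n)$ because $\varphi_n\ge n^{-2/(4+D)}$.

If $\rho>2$, take a second partition of $S$, with side $h'\asymp n^{-1/(2\rho+D)}$. The $L^2$ projection of $f$ onto piecewise polynomials of degree less than $\rho$ has uniform error $O(h'^\rho)$. Express it in rescaled copies of a fixed orthonormal polynomial basis. Its coefficients then have the form $\int u_Qf$ treated in Lemma 4.6. That lemma gives an estimator $\widehat f$ with
$$\sup_S|\widehat f-f|=O_P\big(h'^\rho+(nh'^D)^{-1/2}\big)=O_P(\varphi_n).$$
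Replace $f$ by $\widehat f$ in the definition of $H_Q$.

In either case, call the resulting matrix $\widehat H_Q$. On $Q$, put $\widetilde m=e_Q^\top\widehat H_Q^{-1}\widehat t_Q$, or $\widetilde m=0$ if $\widehat H_Q$ is singular. With probability tending to one, all the inverses exist and are uniformly bounded. Now (4.11) and (4.12) give (ii).

(iii) If $f$ is known, so are the matrices $H_Q$. Take $h\asymp(\ln n/n)^{1/(d+4)}$ and $\widetilde m=e_Q^\top H_Q^{-1}\widehat t_Q$ on $Q$. The bound (4.11) and the first bound in (4.12) use only $f_-\le f\le f_+$, and together they prove (iii). □
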